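\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Exact Post-Processing of Private Hierarchical Census Counts\\ in Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A census agency that adds noise to its counts must repair them before publication: the numbers have to be non-negative integers that add up along the geography. Fioretto, Van Hentenryck, and Zhu compute the least-squares repair with a dynamic program that takes $O(n\bar D\log\bar D)$ time for $n$ counts with $\bar D$ candidate values each. This paper shows that \emph{the exact integer optimum can be found with $O(n)$ arithmetic operations, whatever the population and the privacy budget}. For any fixed number of levels, this optimal bound is deterministic and holds on every input. For any number of levels, it holds in expectation over the privacy noise, provided that each region above the last level has at least two subregions. On arbitrary trees, a third algorithm reduces the cost per count from $O(\bar D\log\bar D)$ to $O(\log\bar D)$. All three results rest on an inequality that bounds, in terms of the optimal cost, how much of its tables the dynamic program needs to read.
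\end{abstract}

\section{Introduction}

Census tables report how many groups of each size, such as households of four people, live in each county, each state, and the nation. Independent noise makes these tables differentially private, but leaves them inconsistent and partly negative. The Privacy-preserving Group Size Release (PGSR) problem \cite{kuo,fvz} asks for private tables without these defects.

The mechanism $\mathcal M_H$ studied by Fioretto, Van Hentenryck, and Zhu \cite{fvz} releases the valid integer table nearest to the noisy one. Their main result computes this table from $n$ convex cost tables, each in time $O(\bar D\log\bar D)$. The domain size $\bar D$ is a numerical parameter. Without truncation it is of the order of the number of groups in the country, and in their implementation it is proportional to the noise variance. To the best of my knowledge, the fastest published bound with no numerical parameter is $O(n^2)$ \cite{mst}, while general convex flow algorithms take $n^{1+o(1)}$ time on polynomially bounded data \cite{chen}.

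\paragraph{Paper Contributions}
Let $L$ be the number of levels and $\Phi$ the optimal squared distance. The paper solves the same integer problem exactly within three bounds.
\textbf{(1)} $O(n\log(2+\Phi/n))$ operations on short integers, on every tree (Theorem~\ref{th:scale}).
\textbf{(2)} $O(nL\log(L+1))$ operations, deterministically and on every input (Theorem~\ref{th:worst}). This is linear for a fixed number of levels; the geography of the 2020 US Census has six \cite{blue}.
\textbf{(3)} $O(n\bar h)$ expected operations for every dataset and privacy budget, where $\bar h$ is the root-mean-square height of a node (Theorem~\ref{th:exp}). If each region above the last level has at least two subregions, then $\bar h<4$ however large $L$ is.
The linear bounds are optimal, because the output has $n$ entries.

\paragraph{Paper Organization}
Section~\ref{sec:spec} states the problem. Section~\ref{sec:lazy} gives a lazy dynamic program, and Section~\ref{sec:scale} combines it with scaling. Section~\ref{sec:linear} derives the two linear-time mechanisms. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:concl} concludes. Table~\ref{tab:sym} lists the main symbols, and all proofs are in the appendix.

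\begin{table}[t]
\centering
\begin{tabular}{rl}
\toprule
Notation & Description\\
\midrule
$T$, $\top$, $n$ & The tree of counts, its root, and its number of nodes\\
$\ch(v)$, $\pa(v)$, $d_v$, $T_v$ & The children, parent, number of children, and subtree of $v$\\
$h_v$ & The number of nodes on a longest path from $v$ down to a leaf\\
$H$, $\bar h$ & The height $h_\top$, and $(\frac1n\sum_v h_v^2)^{1/2}$\\
$G$, $y_v$, $\sigma$ & The public total, the noisy count of $v$, and the noise scale\\
$\Phi$ & The optimal value of the post-processing problem\\
\bottomrule
\end{tabular}
\caption{Main notation.}\label{tab:sym}
\end{table}

\section{Problem Specification}\label{sec:spec}

Let $T$ be a rooted tree with $n\ge2$ nodes. A \emph{flow} is a non-negative vector $x$ with $x_v=\sum_{c\in\ch(v)}x_c$ at every internal node. Given an integer $G\ge0$ and $y\in\Z^T$ with $y_\top=G$, the post-processing problem is
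\begin{equation}\label{P}\tag{P}
\Phi=\min\Big\{\sum_{v\in T}(x_v-y_v)^2 \;:\; x\text{ is an integer flow},\ x_\top=G\Big\}.
\end{equation}

Consider a region hierarchy $\mathcal R$ with $L$ levels and $N$ group sizes. Its \emph{PGSR tree} consists of a dummy root above $N$ copies of the hierarchy. Thus $n=|\mathcal R|N+1$, $H=L+1$, and all leaves have the same depth. The true counts form an integer flow $x^\circ$ with $x^\circ_\top=G$. For a rational privacy budget $\epsilon$, the mechanism $\mathcal M_H$ sets $y_v=x_v^\circ+\xi_v$ for $v\ne\top$, where the integers $\xi_v$ are independent and
\[
\Pr[\xi_v=k]\propto e^{-|k|/\sigma},\qquad \sigma=2L/\epsilon .
\]
This noise has mean zero and variance at most $2\sigma^2$. The mechanism then releases a minimizer of \eqref{P}, and it is $\epsilon$-differentially private \cite[Theorem~1]{fvz}. The algorithms below see the data only through $y$, so they inherit this guarantee.

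Problem \eqref{P} is Model~1 of \cite{fvz} with untruncated domains. The implementation in \cite{fvz} only considers values within distance $\bar D$ of $y_v$. Whenever that restriction is feasible, $\Phi\le n\bar D^2$.

Running times count arithmetic operations, comparisons, and floors. Section~\ref{sec:scale} uses integers of $O(\log(nU))$ bits, where $U=2+\max_v|y_v|$. Section~\ref{sec:linear} uses rationals of polynomial length, as is usual for strongly polynomial algorithms. The following rounding fact is folklore.

\begin{lemma}\label{lm:round}
From a real flow $x$ one can compute in $O(n)$ operations an integer flow $\bar x$ with $\bar x_\top=\lfloor x_\top\rfloor$ and $|\bar x_v-x_v|<1$ for all $v$.
\end{lemma}

\section{The Lazy Dynamic Programming PGSR Mechanism}\label{sec:lazy}

An \emph{instance} $(b,G)$, with $b\in\Z^T$, asks for an integer flow with $x_\top=G$ that minimizes $\sum_v(x_v^2+b_vx_v)$. The root term is constant, so $b_\top$ is always reset to $-2G$. Problem \eqref{P} is the instance $(-2y,G)$. Normalize the costs by defining
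\[
\begin{cases}
f_v(x)=x^2+b_vx,\quad z_v=0, & \text{if $v$ is a leaf and $b_v>0$},\\
f_v(x)=(x+b_v/2)^2,\quad z_v=-b_v/2, & \text{otherwise.}
\end{cases}
\]
Then, for $x\ge0$,
\begin{equation}\label{eq:sandwich}
(x-z_v)^2\le f_v(x)\le(x+b_v/2)^2 .
\end{equation}
Let $\Psi(b,G)$ be the optimal value of $\sum_vf_v(x_v)$. In particular, $\Psi(-2y,G)\le\Phi$.

The \emph{cost table} $\tau_v(k)$ is the least cost of an integer flow on $T_v$ with $x_v=k$. Its slopes $m_v(k)=\tau_v(k)-\tau_v(k-1)$, for $k\ge1$, satisfy the recursion used in \cite{fvz}. Merge the slopes of the children in increasing order, breaking ties by a fixed order of the children. Let $\mu_v(k)$ be the $k$-th merged slope, and let $\pi_c(k)$ count how many of the first $k$ come from $c$. Then, with $\mu_v=0$ at leaves,
\begin{equation}\label{eq:rec}
\tau_v(k)=f_v(k)+\sum_{c\in\ch(v)}\tau_c(\pi_c(k)),\qquad m_v(k)=2k-1+b_v+\mu_v(k).
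\end{equation}
Indeed, a split of $k$ among the children pays for $k$ of their slopes, and the $k$ smallest slopes form a prefix of each child's list. By induction, each $m_v$ is a strictly increasing sequence of integers.

The lazy program opens each table at its minimum and extends it only on request. The \emph{anchor} $a_v=|\{k\ge1:m_v(k)\le0\}|$ minimizes $\tau_v$. Define \emph{windows} $[\lo_v,\hi_v]$ from the top down by
\[
\hi_\top=\max(a_\top,G),\qquad \hi_c=\max\big(a_c,\pi_c(\hi_v)\big)\quad(c\in\ch(v)),
\]
and by the same rule with $\min$ for $\lo$. A window contains every value requested of its node while solving the subproblems of all its ancestors. \emph{The central observation is that these requests do not accumulate: the upper ends of all windows together cost no more than one optimal solution.}

\begin{lemma}[Window inequality]\label{lm:window}
On every tree, $\sum_vf_v(\hi_v)\le\Psi$ and $\sum_vf_v(\lo_v)\le\Psi$. Hence $\sum_v(\hi_v-\lo_v)^2\le4\Psi$.
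\end{lemma}

\begin{example}
In the running example of \cite{fvz}, a node with noisy count $2$ has two leaves with noisy counts $3$ and $0$. The leaves have slopes $(-5,-3,-1,1,\dots)$ and $(1,3,\dots)$, and the node has slopes $(-8,-4,0,4,\dots)$. The anchors of the leaves are $3$ and $0$, and that of the node is $3$. If the window of the node is $[3,4]$, those of the leaves are $[3,4]$ and $[0,0]$.
\end{example}

\subsection{Extending Cost Tables on Demand}\label{sec:ds}

The data structure is described for general sorted lists, because Section~\ref{sec:exp} reuses it. Each node $v$ has a list of keyed \emph{entries}; here the keys are the slopes. The list of an internal node is obtained by merging the lists of its children and rewriting each key, in constant time and without changing the order. \emph{Position} $k$ is the gap after $k$ entries, and it induces position $\pi_c(k)$ in child $c$. The anchor is the position that follows all keys $\le0$.

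A node stores an interval of \emph{visited} positions, together with a linked list of the entries adjacent to them. At the upper end $k$ of this interval, it keeps a heap holding entry $\pi_c(k)+1$ of each child $c$, if that entry exists. To visit $k+1$, the node
\begin{enumerate}
\item removes the least entry from the heap, say that of child $c$;
\item moves $c$ across this entry, recursively if the next position of $c$ is new;
\item inserts the next entry of $c$, and computes its own entry $k+2$ from the new least entry.
\end{enumerate}
The lower end is symmetric. Thus each new position at $v$ costs $O(\log(2+d_v))$, and a move between visited positions costs $O(1)$.

The program has two phases. In the bottom-up phase, each internal node $v$ performs a \emph{sweep}, which moves its children from their anchors to the positions $\pi_c(a_v)$. It then builds its two heaps in time $O(d_v)$. In the top-down phase, the root walks from its anchor to $G$, and every other node walks from its anchor to the position induced by its parent.

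\begin{theorem}\label{th:lazy}
On every tree, the lazy program solves an instance in $O(n+\sqrt{n\Psi})$ operations.
\end{theorem}

\section{A Scaling PGSR Mechanism}\label{sec:scale}

Theorem~\ref{th:lazy} gives linear time when $\Psi=O(n)$, and $\Psi$ can be reduced without changing the minimizers. Let $q\in\Z^T$ be a vector of \emph{prices} that vanishes at the leaves, and put
\[
b^q_v=b_v+q_v-q_{\pa(v)}\qquad(v\ne\top).
\]
Every flow with $x_\top=G$ satisfies $\sum_{v\ne\top}(q_v-q_{\pa(v)})x_v=-q_\top G$. Hence $(b^q,G)$ and $(b,G)$ have the same minimizers. Given $x$ and $q$, call a node $v\ne\top$ \emph{tight} if $|2x_v+b_v^q|\le1$.

\begin{lemma}\label{lm:cert}
Let $x$ be the output of the lazy program. In $O(n)$ further operations one can find prices $q$ such that some leaf is tight, and every node $v\ne\top$ that is not tight is a leaf with $x_v=0$ and $b_v^q>0$.
\end{lemma}

These prices, once doubled, give $\Psi=O(n)$ for an instance with one more bit of precision. Each bit therefore costs linear time.

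\begin{theorem}\label{th:scale}
On every tree, \eqref{P} can be solved deterministically in $O(n\log(2+\Phi/n))$ operations on integers of $O(\log(nU))$ bits. The value $\Phi$ need not be known in advance.
\end{theorem}

In the terms of \cite{fvz}, this is $O(n\log(2+\bar D))$.

\section{Linear-Time PGSR Mechanisms}\label{sec:linear}

The last logarithm is removed by taking the prices from the continuous relaxation. In this section $G>0$, since $G=0$ is trivial, and the data at the leaves may be rational.

Define the \emph{response} $X_v(\lambda)$ of node $v$ to an offered price $\lambda$ as follows. At a leaf, $X_j(\lambda)=\max(0,\lambda+y_j)$. At an internal node, let $S_v=\sum_{c\in\ch(v)}X_c$, let $P_v(\lambda)$ be the unique solution $p$ of
\begin{equation}\label{eq:price}
p+S_v(p)=\lambda+y_v,
\end{equation}
and put $X_v(\lambda)=S_v(P_v(\lambda))=\lambda+y_v-P_v(\lambda)$. A node that is offered $\lambda$ offers $P_v(\lambda)$ to its children. This determines prices and a real flow on all of $T_v$. For a leaf $j\in T_v$, the \emph{breakpoint} $\beta_{v,j}$ is the price offered to $v$ at which $j$ is offered exactly $-y_j$. Let $\beta_v=\min_j\beta_{v,j}$.

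\begin{lemma}\label{lm:resp}
Each $P_v$ is an increasing $1$-Lipschitz bijection of $\mathbb R$. Each $X_v$ is convex and $1$-Lipschitz, and is affine between consecutive breakpoints. It vanishes up to $\beta_v$ and has slope at least $1/h_v$ afterwards. The flow obtained by offering $\lambda$ to $v$ minimizes $\sum_{u\in T_v}(x_u-y_u)^2-2\lambda x_v$ over real flows on $T_v$.
\end{lemma}

\emph{Solving the relaxation} means finding the unique $\lambda^*$ with $X_\top(\lambda^*)=G$, together with the prices and flow that it induces. Since $y_\top=G$, an equivalent equation is $S_\top(\lambda^*)=G$.

\begin{lemma}\label{lm:int}
Let $y'$ equal $y$ at internal nodes and differ from it by at most $1$ at each leaf. Given the solution of the relaxation for $y'$, problem \eqref{P} for $y$ can be solved exactly in $O(n)$ operations, on every tree.
\end{lemma}

\subsection{A Worst-Case Bound}

The first mechanism tabulates the responses of small subtrees completely. It solves the few remaining equations \eqref{eq:price} by a nested prune-and-search.

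\begin{theorem}\label{th:worst}
On every tree and every input, \eqref{P} can be solved deterministically in $O(nH\log H)$ operations. In particular, for a fixed number of levels, the post-processing step of $\mathcal M_H$ takes $\Theta(|\mathcal R|N)$ operations.
\end{theorem}

\subsection{An Expected Bound for Hierarchies of Any Depth}\label{sec:exp}

The second mechanism has three steps.
\begin{enumerate}
\item It forms $y'$ by adding to each leaf count an independent uniform element of $\{0,\frac1n,\dots,\frac{n-1}n\}$.
\item It solves the relaxation for $y'$ with the lazy program, using breakpoints as entries.
\item It applies Lemma~\ref{lm:int}.
\end{enumerate}
The output is always an exact minimizer of \eqref{P} for the original $y$. The windows are now intervals of prices, defined for the data $y'$ by
\[
\lambda^+_\top=\max(0,\lambda^*),\qquad\lambda_c^+=\max\big(0,P_v(\lambda_v^+)\big)\quad(c\in\ch(v)),
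\]
and by the same rule with $\min$ for $\lambda^-$. Let $W_v=X_v(\lambda_v^+)-X_v(\lambda_v^-)$. Let $K_v$ be the number of leaves $j\in T_v$ with $\beta_{v,j}\in[\lambda_v^--\sigma,\lambda_v^++\sigma]$. \emph{More noise widens the windows, but it spreads the breakpoints by the same factor.}

\begin{lemma}\label{lm:kinks}
Under the noise of $\mathcal M_H$ with $\sigma\ge1$, every node satisfies $\E K_v=O\big(h_v(1+\E W_v/\sigma)\big)$.
\end{lemma}

\begin{theorem}\label{th:exp}
For every PGSR tree, dataset, and privacy budget, the post-processing step of $\mathcal M_H$ can be performed exactly in $O(n\bar h)$ expected operations. If each region above the last level has at least two subregions, this is $\Theta(|\mathcal R|N)$, with constants independent of $L$, $G$, and $\epsilon$.
\end{theorem}

\section{Related Work}\label{sec:related}

Least-squares consistency for private trees goes back to Hay et al.~\cite{hay}, whose linear-time method imposes neither non-negativity nor integrality. Kuo et al.~\cite{kuo} introduced the release of hierarchical group sizes. BlueDown \cite{blue} handles much richer census queries. It solves the equality-constrained regression in time linear in the number of regions, and then enforces inequalities and integrality level by level, without a guarantee of global optimality. The closest work is \cite{fvz}, from which this paper takes the model, the tree, and recursion \eqref{eq:rec}.

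In discrete convex analysis, \eqref{P} is a laminar convex quadratic problem. Tamir \cite{tamir} gave strongly polynomial algorithms for quadratic flows on series-parallel networks, which include it. Moriguchi, Shioura, and Tsuchimura \cite{mst} obtained $O(n^2)$ by solving the relaxation and then correcting it, a plan that Section~\ref{sec:linear} follows. Oki and Sakaue \cite{oki} correct a prediction $\hat x$ to an optimum $x^*$ in time $O(n\|x^*-\hat x\|_1)$. They note that real and integer optima can be at distance of order $n$, in which case this correction is quadratic. Lemma~\ref{lm:int} performs it in linear time. These works, like \cite{chen}, allow more general costs and bounds than \eqref{P}. Linear-time algorithms were known for continuous separable quadratic programs with one equality constraint \cite{brucker} or a fixed number of them \cite{mt}. Problem \eqref{P} has one such constraint per internal node.

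Several tools used here are standard. Scaling for convex integer problems appears in \cite{minoux,hs}, lazy extension of sorted lists in \cite{hc}, and bucket queues in \cite{dial}. Theorem~\ref{th:worst} uses prune-and-search in the style of \cite{mt} and merged quantile summaries in the style of \cite{mp}. Lemma~\ref{lm:kinks} is a smoothed analysis \cite{st} in which the privacy noise supplies the perturbation. I have not found Lemmas~\ref{lm:window}, \ref{lm:int}, or~\ref{lm:kinks} in earlier work.

\section{Conclusions}\label{sec:concl}

Exact post-processing of hierarchical counts needs only a constant number of operations per count. This holds in the worst case for a fixed number of levels, and in expectation for branching hierarchies of any depth. Whether worst-case linear time is possible at unbounded depth remains open. The cumulative models of \cite{fvz} are not treated here, and the algorithms have not been evaluated experimentally.

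\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:round}]
List the leaves in depth-first order, and let $s_i$ be the total flow of the first $i$ leaves. Give the $i$-th leaf the value $\lfloor s_i\rfloor-\lfloor s_{i-1}\rfloor$, and sum upwards. The leaves of a subtree are consecutive, so the error at any node is a difference of two fractional parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:window}]
For $c\in\ch(v)$, the value $\hi_c$ is either $\pi_c(\hi_v)$ or a minimizer of $\tau_c$. In both cases $\tau_c(\hi_c)\le\tau_c(\pi_c(\hi_v))$. By \eqref{eq:rec},
\[
f_v(\hi_v)\le\tau_v(\hi_v)-\sum_{c\in\ch(v)}\tau_c(\hi_c).
\]
The sum over $v$ telescopes to $\tau_\top(\hi_\top)\le\tau_\top(G)=\Psi$. The same argument applies to $\lo$. Finally, \eqref{eq:sandwich} gives $(\hi_v-\lo_v)^2\le2f_v(\hi_v)+2f_v(\lo_v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lazy}]
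The output is optimal by \eqref{eq:rec}. A child $c$ of $v$ only moves between $a_c$ and positions $\pi_c(k)$ with $k$ visited at $v$. Since $\pi_c$ is nondecreasing, induction from the root shows that all visited positions lie in the windows. Write $w_v=\hi_v-\lo_v$. Building and extending the heaps, and the top-down phase, cost $O(n+\sum_vw_v\log(2+d_v))$.

It remains to find the anchors. At a leaf, $a_v=\max(0,\lfloor(1-b_v)/2\rfloor)$. At an internal node, the sweep starts at position $k_0=\sum_ca_c$ of the merged list, which follows exactly the keys $\le0$. Its direction is given by the sign of $m_v(k_0+1)$. Put $\rho_v=|2k_0+b_v|$. By \eqref{eq:rec},
\[
k_0<k\le a_v\ \Rightarrow\ 0<\mu_v(k)\le\rho_v,\qquad\quad
a_v<k\le k_0\ \Rightarrow\ -\rho_v\le\mu_v(k)\le0 .
\]
Use one bucket for each integer in $[-\rho_v,\rho_v]$. Keep the next entry of each child in its bucket, ignoring keys out of range, and scan the buckets away from zero. The keys of each child are distinct, so when a bucket is reached it holds all merged entries with its key. Its size and \eqref{eq:rec} then tell how many of them must be crossed. At most one bucket is crossed partially, and its ties are resolved by one scan of the children.

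The sweep therefore costs $O(d_v+\rho_v+|a_v-k_0|)$, apart from extensions already counted. Here $|a_v-k_0|\le\sum_cw_c$ and $\rho_v=2|k_0-z_v|\le2|a_v-k_0|+2w_v+2|\hi_v-z_v|$. The total cost is
\[
O\Big(n+\sum_vw_v\log(2+d_v)+\sum_v|\hi_v-z_v|\Big).
\]
Since $\sum_v\log^2(2+d_v)=O(n)$, the claim follows from Cauchy--Schwarz, \eqref{eq:sandwich}, and Lemma~\ref{lm:window}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:cert}]
Put $\mu_v(0)=m_v(0)=-\infty$. For internal $v$, let $I_v=[\mu_v(x_v),\mu_v(x_v+1)]$. Its ends are known, because position $x_v$ was visited. Choose $q_v\in I_v$ from the top down, starting with $q_\top=\mu_\top(G+1)$. The condition $q_v\in I_v$ implies
\begin{equation}\label{eq:inv}
m_c(x_c)\le q_v\le m_c(x_c+1)\qquad(c\in\ch(v)).
\end{equation}
If $c$ is internal, \eqref{eq:rec} and \eqref{eq:inv} place $s=q_v-2x_c-b_c$ within distance $1$ of $I_c$. Let $q_c$ be the point of $I_c$ nearest to $s$. Then $2x_c+b_c^q=q_c-s$, so $c$ is tight. If $c$ is a leaf, \eqref{eq:inv} gives $2x_c+b_c^q\ge-1$, and also $2x_c+b_c^q\le1$ unless $x_c=0$.

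To find a tight leaf, suppose that $q_v=\mu_v(x_v+1)$, as holds at the root. Then $q_v=m_c(x_c+1)$ for some child $c$. If $c$ is internal, then $s=\mu_c(x_c+1)+1$, so $q_c=\mu_c(x_c+1)$ and the argument repeats. If $c$ is a leaf, then $2x_c+b_c^q=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scale}]
Let $\mathcal I_k$ be the instance with coefficients $b_v=\lfloor-2y_v/2^k\rfloor$ for $v\ne\top$ and total $\lfloor G/2^k\rfloor$. Thus $\mathcal I_0$ is \eqref{P}.

\emph{The first instance.} Let $x^*$ solve \eqref{P}, and round $x^*/2^k$ by Lemma~\ref{lm:round}. The result $\bar x$ is feasible for $\mathcal I_k$, and $|\bar x_v+b_v/2|\le|x_v^*-y_v|/2^k+3/2$. Hence $\Psi(\mathcal I_k)\le2\Phi/4^k+9n/2$, which is at most $7n$ once $4^k\ge\Phi/n$. Run the lazy program for $k=0,1,2,\dots$, aborting each run after the $O(n)$ operations that suffice when $\Psi\le7n$. Some run with $k=O(\log(2+\Phi/n))$ finishes.

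\emph{One more bit.} Suppose that $x$ solves $\mathcal I_{k+1}$, with prices $q$ as in Lemma~\ref{lm:cert}. Let $b^q$ be the repriced coefficients of $\mathcal I_{k+1}$. Repricing $\mathcal I_k$ by $2q$ gives coefficients $b'_v\in\{2b_v^q,\,2b_v^q+1\}$ for $v\ne\top$. Let $x'=2x$, and if the new total is odd, add one unit along the path to a tight leaf. Then $x'$ is feasible for $\mathcal I_k$. A node that was tight has $|2x'_v+b'_v|\le5$, and so costs at most $25/4$. Any other non-root node is a leaf with $x'_v=0$ and $b'_v>0$, and costs nothing. The root also costs nothing.

The repriced instance thus has $\Psi\le7n$. Theorem~\ref{th:lazy} and Lemma~\ref{lm:cert} yield its solution and prices $q'$ in $O(n)$ operations. The prices $2q+q'$ then satisfy the conclusion of Lemma~\ref{lm:cert} for $\mathcal I_k$, and the process continues down to $k=0$.

\emph{Size of the numbers.} A tight node has $|q_v-q_{\pa(v)}|=O(U)$, and the edges above tight nodes connect every internal node to a leaf. So all prices are $O(nU)$. All visited positions and keys are then polynomial in $nU$, by Lemma~\ref{lm:window} and \eqref{eq:rec}.
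\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:resp}]
Use induction on $h_v$. Where $S_v$ has slope $\alpha\ge0$, the functions $P_v$ and $X_v$ have slopes $1/(1+\alpha)$ and $\alpha/(1+\alpha)$. The latter increases with $\alpha$, and is at least $1/h_v$ when $\alpha\ge1/(h_v-1)$. Also, for $j\in T_c$ with $c\in\ch(v)$,
\begin{equation}\label{eq:bp}
\beta_{v,j}=\beta_{c,j}+S_v(\beta_{c,j})-y_v .
\end{equation}
This proves the claims about $P_v$ and $X_v$.

For the last claim, let $\lambda_u$ be the price offered to $u$. Let $p_u$ be the price that $u$ offers, with $p_u=0$ at leaves. The response of $u$ minimizes $(x-y_u)^2-2(\lambda_u-p_u)x$ over $x\ge0$. Sum over $u$, and note that $\sum_{u\in T_v}(\lambda_u-p_u)x_u=\lambda x_v$ for every flow.
\end{proof}

Each affine piece of a response is obtained by declaring every leaf to be either zero or unconstrained, and solving a linear system with coefficients $0,\pm1$. Each price computed below results from applying $O(H)$ such affine maps, or their inverses, to an input number, zero, or a bucket end. All numbers therefore have polynomial length.

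\begin{proof}[Proof of Lemma~\ref{lm:int}]
Let $x$ be the relaxed flow, and let $p_v$ be the price offered by internal node $v$. Put $b=-2y$ and $q_v=\lfloor2p_v\rfloor$, and round $x$ to $\bar x$ by Lemma~\ref{lm:round}.

An internal node $v\ne\top$ has $x_v=y_v+p_{\pa(v)}-p_v$, so $|2x_v+b_v^q|\le1$. A leaf with $x_v>0$ has $x_v=y'_v+p_{\pa(v)}$, so $|2x_v+b_v^q|\le3$. In both cases $f_v(\bar x_v)\le25/4$ in the repriced instance. A leaf with $x_v=0$ has $\bar x_v=0$ and $y'_v+p_{\pa(v)}\le0$, so $b_v^q\ge-2$ and $f_v(0)\le1$. Hence $\Psi(b^q,G)\le7n$, and Theorem~\ref{th:lazy} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:worst}]
By Lemma~\ref{lm:int}, it suffices to solve the relaxation. Let $\kappa=H^{CH}$ for a large integer constant $C$. A node is \emph{small} if its subtree has at most $\kappa$ leaves, and \emph{large} otherwise.

\emph{Small subtrees.} Pack the small children of each large node into \emph{bundles} of at most $2\kappa$ leaves, so that all but one of its bundles have at least $\kappa$ leaves. The response of a bundle is the sum of the responses of its members. Using \eqref{eq:bp}, compute the sorted array of breakpoints and affine pieces of every small node and every bundle.

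Lists of lengths $M_c$ with total $M$ can be merged, two shortest at a time, in $O(\sum_cM_c(1+\log(M/M_c)))$ operations; this is the entropy bound for Huffman trees. The logarithms telescope along the path above each leaf. The total cost is therefore $O(n(H+\log\kappa))=O(nH\log H)$. Once the price offered to a small node is known, the prices below it follow by one binary search per node, within the same bound. If the root is small, its array gives $\lambda^*$ and the proof is complete.

Otherwise, there are at most $n/\kappa$ large nodes at each depth, and so $O(Hn/\kappa)$ bundles. The large nodes and the bundles form a tree of height at most $H$.

\emph{Two tasks.} Consider more generally a tree of height $h\le H$ with $g$ bundles as its leaves. Each bundle has a convex nondecreasing response, given by a subarray of between $1$ and $2\kappa$ \emph{live} breakpoints. Each $S_v$ may contain an extra nondecreasing affine term. The maps $P_v$ are still increasing bijections, so each live breakpoint corresponds to one price offered to the root. Let $M$ be the number of live breakpoints, with multiplicity, and let $Q=4H$. The tasks are:
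\begin{itemize}
\item \textsc{Evaluate}: given the price offered to the root, find all prices and responses.
\item \textsc{Summarize}: return $Q$ prices of weight $M/Q$ each, such that for every $\lambda$ the weight in $(-\infty,\lambda]$ is within $hM/Q$ of the number of live breakpoints in $(-\infty,\lambda]$.
\end{itemize}
The next paragraphs give bounds $A_hg$ on the cost of both tasks, with $A_h\ge H$. Direct access to the array gives $A_1=O(H+\log\kappa)$.

To summarize a tree with root $v$ and $h>1$, summarize the children and take the union, whose error is at most $(h-1)M/Q$. Replace the union by its $Q$ weighted quantiles. This adds at most $M/Q$ to the error, and costs $O(Q^2g)$ by linear-time weighted selection. Finally, map each quantile $p$ to $p+S_v(p)-y_v$ by evaluating the children at $p$.

To evaluate, solve \eqref{eq:price} in rounds, on a copy of the tree that points to the same arrays. In each round, summarize the children and take a weighted median $p_0$ of the union. At least a quarter of the live breakpoints lie on each closed side of $p_0$. Evaluate the children at $p_0$ to decide whether the solution $p$ satisfies $p\ge p_0$ or $p\le p_0$.

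Suppose that $p\ge p_0$; the other case is symmetric. Under $p$, each bundle is offered at least its price under $p_0$. Discard its breakpoints at or below the latter price, and extend its first remaining piece to the left. The sought prices and flows satisfy the modified equations, whose solution is unique, so they are unchanged. Subtrees with no live breakpoint now have affine responses. Absorb them into the affine terms of their parents, at cost $O(H)$ per bundle present in this round. When no breakpoint is live, \eqref{eq:price} is linear and gives $p$. One evaluation of the original children at $p$ completes the task.

After $i$ rounds, at most $\min(g,\,2\kappa g(3/4)^i)$ bundles remain. These numbers sum to $O(g\log\kappa)$. For both tasks one can therefore take $A_h=O(H+\log\kappa)\,A_{h-1}$. Hence, for an absolute constant $C'$,
\[
A_H\le\big(C'(H+\log\kappa)\big)^H\le(2C'CH^2)^H\le\kappa/H,
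\]
where the last step holds for all $H\ge2$ once $C$ is large enough.

\emph{The root.} Run the same rounds on the equation $S_\top(p)=G$. Since $G>0$, some bundle has positive slope on both sides of the price that it is offered at the solution. Pruning preserves this property, so the solution remains unique. The cost is $A_H\cdot O(Hn/\kappa)=O(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:kinks}]
A leaf has $K_v\le1$, so let $v$ be internal and write $h=h_v$. Put $\ell=\max(\lambda_v^-,\beta_v)$ and $r=\max(\lambda_v^+,\beta_v)$. The breakpoints counted by $K_v$ lie in $[\ell-\sigma,r+\sigma]$. By Lemma~\ref{lm:resp},
\begin{equation}\label{eq:len}
X_v(r)-X_v(\ell)=W_v,\qquad r-\ell\le hW_v .
\end{equation}

\emph{Step 1: raising one leaf count by $\eta\ge0$ moves $\ell$ and $r$ by at most $\eta$.}
Mark the new functions with a tilde. If $S_u(p)\le\tilde S_u(p)\le S_u(p+\eta)$ for all $p$, then \eqref{eq:price} gives
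\[
P_u(\lambda+\eta)-\eta\le\tilde P_u(\lambda)\le P_u(\lambda),
\qquad\text{and so}\qquad X_u(\lambda)\le\tilde X_u(\lambda)\le X_u(\lambda+\eta).
\]
The second pair of inequalities holds at the leaves, so by induction both pairs hold throughout the tree. By the second pair, $\beta_v$ and $\lambda^*$ decrease by amounts in $[0,\eta]$. By the first pair and induction from the root, so does every $\lambda_u^\pm$.

\emph{Step 2: a breakpoint that is likely to fall in a cell belongs to a leaf that can gain much flow there.}
Fix a leaf $j\in T_v$ and a cell $[s,t]=[k\sigma,(k+1)\sigma]$ with $k\in\Z$. Condition on all data except $Y=y'_j$. Let $x_j(\lambda)$ be the flow of $j$ when $v$ is offered $\lambda$. Define the \emph{muted} system by replacing $X_j$ with $0$, and let $\theta(\lambda)$ be the price that it offers to $j$. The function $\theta$ does not depend on $Y$, and $\delta=\theta(t)-\theta(s)$ lies in $(0,\sigma]$. When $\theta(\lambda)=-Y$, the muted and true systems have the same solution. Hence $\beta_{v,j}\in[s,t]$ exactly when $Y\in A=[-\theta(t),-\theta(s)]$. The claim of this step is
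\begin{equation}\label{eq:gain}
Y\ge-\theta(s)\quad\Longrightarrow\quad x_j(t)-x_j(s)\ge\delta/h .
\end{equation}

Let $j=v_0,v_1,\dots,v_d=v$ be the path from $j$ to $v$, so that $d\le h-1$. Let $O_i$ be the sum of the responses of the siblings of $v_i$. It is convex and nondecreasing. In both systems, the price $\lambda_i$ offered to $v_i$ and the flow $\phi_i$ of $v_i$ satisfy
\[
\phi_{i+1}=\phi_i+O_i(\lambda_i),\qquad\lambda_{i+1}=\lambda_i+\phi_{i+1}-y_{v_{i+1}} .
\]
Offer $s$ to $v$ in both systems, and use primes for the true one. As in Step~1, larger responses give lower prices, so $\lambda'_i\le\lambda_i$. The hypothesis gives $\beta_{v,j}\le s$, so $\lambda'_0+Y\ge0$.

Now raise $\lambda_0$ by $\delta$ and $\lambda'_0$ by $\eta=\delta/h$, and recompute upwards. Let $D_i,D'_i$ be the increases in price and $F_i,F'_i$ the increases in flow. Then, for $0\le i\le d$,
\[
F'_i\le F_i+\eta,\qquad D'_i\le D_i-(h-1-i)\eta .
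\]
Both hold with equality at $i=0$. Suppose that they hold at $i<d$. Since $\lambda'_i\le\lambda_i$ and $D'_i\le D_i$, convexity and monotonicity show that $O_i$ increases no more in the true system than in the muted one. The two recurrences then give both inequalities at $i+1$. In particular, $D'_d\le D_d=t-s$. So a price of at most $t$ already raises the flow of $j$ by $\eta$, which proves \eqref{eq:gain}.

\emph{Step 3: summation.}
The variable $Y$ lives on $\frac1n\Z$. Since $\sigma\ge1$, the probabilities of two grid points at distance at most $2\sigma$ differ by a factor of at most $e^3$. The interval $A$ has at most $n\delta+1$ grid points, and $B=[-\theta(s),-\theta(s)+\sigma]$ has at least $n\sigma/2$. Therefore
\[
\Pr[Y\in A]\le\frac{2e^3}{\sigma}\Big(\delta+\frac1n\Big)\Pr[Y\in B].
\]
Let $\mathcal N_a$ be the event that the cell meets $[\ell-a\sigma,r+a\sigma]$. If $\mathcal N_1$ holds for some value $Y\in A$, then by Step~1 $\mathcal N_3$ holds for every $Y\in B$. Combining this with \eqref{eq:gain}, and removing the conditioning, gives
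\[
\Pr\big[\beta_{v,j}\in[s,t],\ \mathcal N_1\big]\le\frac{2e^3}{\sigma}\,
\E\Big[\Big(h\big(x_j(t)-x_j(s)\big)+\frac1n\Big)\mathbf 1_{\mathcal N_3}\Big].
\]
Sum over the leaves $j\in T_v$, using $\sum_jx_j=X_v$, and then over all cells. The cells for which $\mathcal N_3$ holds lie in $[\ell-4\sigma,r+4\sigma]$. By \eqref{eq:len}, there are at most $hW_v/\sigma+8$ of them, and $X_v$ increases by at most $W_v+8\sigma$ across them. Hence
\[
\E K_v\le\frac{2e^3}{\sigma}\,\E\big[h(W_v+8\sigma)+hW_v/\sigma+8\big]=O\big(h(1+\E W_v/\sigma)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Since $x^\circ$ is feasible, $\E\Phi\le2\sigma^2n$. If $\sigma<1$, Theorem~\ref{th:lazy} already gives expected time $O(n)$. Assume that $\sigma\ge1$.

\emph{Windows.} Let $C_v(\lambda)=\sum_{u\in T_v}(x_u-y'_u)^2$, where $x$ is the flow obtained by offering $\lambda$ to $v$. By Lemma~\ref{lm:resp}, $C_v$ is minimized at $0$. Moreover, $C_v(\lambda)=(X_v(\lambda)-y'_v)^2+\sum_cC_c(P_v(\lambda))$. The telescoping sum of Lemma~\ref{lm:window} therefore gives, for each sign,
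\begin{equation}\label{eq:cwin}
\sum_v\big(X_v(\lambda_v^\pm)-y'_v\big)^2\le C_\top(\lambda^*)\le\|x^\circ-y'\|_2^2 .
\end{equation}
The right side has expectation at most $3n\sigma^2$, so $\E\sum_vW_v^2\le12n\sigma^2$.

\emph{Lists.} Use the structure of Section~\ref{sec:ds}, with one entry of key $\beta_{v,j}$ for each leaf $j\in T_v$. Each entry also records the affine pieces of $S_v$ and $X_v$ at the two adjacent positions. Crossing an entry changes the piece of one child, so these records and the keys \eqref{eq:bp} are computed in constant time. The anchor of $v$ corresponds to the offered price $0$. In the top-down phase, the root walks to $\lambda^*$, and every other node walks to the price that it is offered.

\emph{Sweeps.} The sweep at $v$ moves the children from price $0$ to $P_v(0)$, the solution of $p+S_v(p)=y_v$. This solution has absolute value at most
\[
\rho_v=|S_v(0)-y_v|\le|X_v(\lambda_v^+)-y_v|+W_v+\sum_{c\in\ch(v)}W_c .
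\]
Use $O(1+\rho_v/\sigma)$ buckets $(k\sigma,(k+1)\sigma]$, and keep the next entry of each child in its bucket, ignoring keys out of range. Scan from zero towards the solution. Move the children across all entries with keys in the current bucket, in any interleaving, while maintaining the sum of their affine pieces. This gives $S_v$ at the far end of the bucket, and shows whether the solution has been passed. In the last bucket, find the solution by repeatedly splitting the crossed entries at their median, which takes linear time. Then walk the children back to it.

Apart from extensions, the sweep costs $O(d_v+\rho_v/\sigma)$ plus a constant per crossed entry. It overshoots $P_v(0)$ by at most $\sigma$. By \eqref{eq:cwin} and Cauchy--Schwarz, $\E\sum_v\rho_v=O(n\sigma)$.

\emph{Entries crossed.} Every entry ever crossed at $v$ has its key in $[\lambda_v^--\sigma,\lambda_v^++\sigma]$. This is clear at the root. At a child $c$, it holds for the sweep of the parent and for the final walk, because both $P_v(0)$ and the final price of $c$ lie in $[\lambda_c^-,\lambda_c^+]$. Any other crossing at $c$ is caused by $v$ crossing some key $\beta$, and it has key $P_v(\beta)$. The claim follows by induction, since $P_v$ is increasing and $1$-Lipschitz. So $v$ visits at most $K_v+1$ positions.

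\emph{Total cost.} By Lemma~\ref{lm:kinks} and Cauchy--Schwarz, the expected cost of solving the relaxation is
\[
O\Big(n+\sum_vh_v\log(2+d_v)\,(1+\E W_v/\sigma)\Big)
=O\Big(\sqrt{n\sum\nolimits_vh_v^2\log^2(2+d_v)}\Big).
\]
In a PGSR tree, every child $c$ of $v$ has $h_v=h_c+1\le2h_c$. Thus $h_v^2\log^2(2+d_v)=O(\sum_{c\in\ch(v)}h_c^2)$ at every internal node, and the cost is $O(n\bar h)$. Lemma~\ref{lm:int} adds $O(n)$.

Finally, suppose that each region above the last level has at least two subregions. Then at most $2^{1-h}n$ non-root nodes have height $h$, and $n\ge2^L$. Hence
\[
\bar h^2\le\sum_{h\ge1}h^22^{1-h}+\frac{(L+1)^2}{2^L}\le12+\frac94<16 .\qedhere
\]
\end{proof}

\end{document}
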